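# Functional principal component analysis with a detection limit and unknown error distribution: sampling thresholds for Hölder curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for functional principal component analysis (FPCA) under a detection limit typically rely on Gaussian models. We study the problem when the laws of the curves and of the errors are both unknown. There are $n$ curves in a fixed Hölder ball of order $\alpha$, each measured at $m$ random times with a smooth positive density. The errors are iid, have a known bound on one upper quantile, and lift any latent value above the limit with probability bounded away from zero.

For $m\ge 6\log n$, the minimax pointwise mean squared error for the covariance function and for a well separated leading eigenfunction has order
$$n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}\exp\{\Theta((\log n)^{1+\alpha}/m^{\alpha})\}.$$
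Hence the classical rate of uncensored FPCA is attainable if and only if $m\gtrsim(\log n)^{1+1/\alpha}$. For integrated error and non-integer $\alpha$, the critical power of $\log n$ is $1+1/(2\alpha)$. The lower bounds require that the model allows Laplace errors and curves below the limit.

For $\alpha>1/2$, we also estimate the scores of well separated components with mean squared error $O(1/m+1/n)$.

## 1 Introduction

FPCA is the standard way to summarise curves that are measured with error at a limited number of times (Yao et al. 2005). For uncensored data its accuracy is well understood. With $n$ curves of smoothness $\alpha$ and $m$ measurements per curve, the optimal squared error for a fixed eigenfunction has order
$$n^{-1}+r_{n,m},\qquad r_{n,m}=(nm)^{-2\alpha/(2\alpha+1)}.$$
See Hall et al. (2006) and Cai and Yuan (2010), and Yan and Yao (2026) for eigenfunctions of growing index. We call this the classical rate. In biomarker studies, however, an assay often reports only that a value lies below a detection limit (DL), and these results do not apply.

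Liu and Houwing-Duistermaat (2022, 2023, 2025) obtained fast estimators of the mean, covariance, eigenfunctions and scores from a quadratic approximation to the censored Gaussian log-likelihood. As they note, their score estimator is not centred at the true score when a DL is present. Murphy et al. (2024) use the exact local likelihood of a Gaussian process with Gaussian errors. Their regression theory takes the rates of the mean and covariance estimators as assumptions. Dey et al. (2023) use a Gaussian copula.

In each of these approaches, a Gaussian model fills in what happens below the limit, where it is hardest to check. It is therefore natural to ask whether the principal components can be learned without such a model, and how many measurements per curve this takes.

In this paper we answer both questions for curves in a fixed Hölder ball, a smooth positive design density, and iid errors satisfying two quantile bounds. The cost of the DL for pointwise estimation is governed by
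$$\Lambda=(\log n)^{1+\alpha}/m^{\alpha}.$$
For $m\ge6\log n$, we construct explicit estimators of the covariance function and of well separated eigenfunctions with pointwise mean squared error $O(n^{-1}+r_{n,m}e^{K\Lambda})$. If the model allows Laplace errors and curves below the limit, then only the constants can be improved for the covariance and the leading eigenfunction. The classical rate is therefore attainable exactly when $m\gtrsim(\log n)^{1+1/\alpha}$. At this sampling frequency, an individual curve can be recovered only with logarithmic accuracy. For integrated error, any power of $\log n$ above $1+1/(2\alpha)$ suffices, and for non-integer $\alpha$ no smaller power does.

The construction draws on several earlier ideas. The fact that upper quantiles survive censoring underlies the censored regression methods of Powell (1986) and Chen et al. (2005); see also Lewbel and Linton (2002). Those papers treat a single regression function. We estimate exponentials by products over a Poisson sample, as in Beskos et al. (2006). We truncate these products by total resolution, following the sparse grids of Smolyak (1963). A related truncation appears in Robins et al. (2008). Fourier expansion and moment matching were used for nonlinear functionals by Lepski et al. (1999). Identified sets that shrink exponentially with the number of measurements occur in discrete panel data (Chernozhukov et al. 2013). The new steps here are the control of all orders of nonlinearity at once and two multiscale lower bounds.

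Section 2 gives the estimators and their rates. Section 3 proves the lower bounds and the thresholds. Section 4 discusses limitations.

## 2 Methodology

### 2.1 Functional principal component analysis with a detection limit

Let $X_1,\dots,X_n$ be iid copies of a process $X$ on $I=[0,1]$, with mean $\mu$ and covariance function
$$C(s,t)=\sum_{l\ge1}\lambda_l\psi_l(s)\psi_l(t),\qquad\lambda_1\ge\lambda_2\ge\dots\ge0.$$
The scores are $\xi_{il}=\langle X_i-\mu,\psi_l\rangle$. We observe $(t_{ij},Y_{ij})$, where
$$Y_{ij}=\max\{X_i(t_{ij})+\epsilon_{ij},\,c\},\qquad i\le n,\ j\le m.$$
The times are iid with density $f$, and the errors are iid. Curves, times and errors are mutually independent.

We write $\|\cdot\|$ for an $L^2$ norm. The Hölder norm $\|g\|_\alpha$ is the sum of the supremum norms of $g,\dots,g^{(k)}$ and the $(\alpha-k)$-Hölder constant of $g^{(k)}$, where $k=\lceil\alpha\rceil-1$. For known constants $\alpha>0$, $L\ge1$, $\kappa>0$ and $d>c$, we assume:

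- **(A1)** $\|X\|_\alpha\le L$ almost surely.
- **(A2)** $\|f\|_\alpha\le L$ and $f\ge1/L$.
- **(A3)** $P(\epsilon\ge c+L+1)\ge3\kappa$ and $P(\epsilon>d-L)\le\kappa$.

For results on the $l$th component we add, with $\lambda_0=\infty$ and a known $\rho>0$:

- **(A4)** $\min(\lambda_{l-1}-\lambda_l,\ \lambda_l-\lambda_{l+1})\ge\rho$.

The three distributions are otherwise unknown. The errors need not have a density or any moment, and all curves may lie entirely below $c$. Every error law whose support is unbounded above satisfies (A3) for some $\kappa$ and $d$. Some condition of this kind is needed, because curves that can never be detected cannot be told apart.

Throughout, $n\ge3$ and $\ell=\log n$. The letters $K$ and $b$ denote positive constants that may change from line to line. They depend only on $c$, the constants in (A1)–(A4), and the exponent $p$ where it occurs.

### 2.2 Recovering a curve from its exceedance probabilities

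Fix a nondecreasing $C^\infty$ function $w$ with $w=0$ on $(-\infty,0]$ and $w=1$ on $[1,\infty)$. For $y\in[c,d]$, put
$$Z_y=w(Y-y)-2\kappa,\qquad G(x)=E\,w(x+\epsilon)-2\kappa,\qquad u_y(t)=f(t)\,G(X(t)-y).$$
Since $y\ge c$, censoring does not change $Z_y$. Hence $E(Z_y\mid X,t)=G(X(t)-y)$. The derivatives of $G$ are bounded by those of $w$, so
$$|Z_y|\le1,\qquad|u_y|\le L,\qquad\|u_y\|_\alpha\le K.$$

**Lemma 1.** *Assume (A1)–(A3). Let $0<\gamma<1$ and let $\nu\ge1$ be an integer. There is a known function $\chi:\mathbb R\to[0,1]$ with*
$$\chi(u)=\int\hat\chi(\omega)e^{\mathrm i\omega u}d\omega,\qquad|\hat\chi(\omega)|\le K2^{\nu}\exp(-b_\gamma\nu^{1-\gamma}|\omega|^\gamma),\tag{1}$$
*where $b_\gamma>0$ does not depend on $\nu$, such that*
$$X^*(t)=\int_c^d\chi(u_y(t))\,dy$$
*differs from $X(t)$ by a non-random function of $t$.*

**Proof.** We use the classical construction of a cutoff by repeated convolution (Hörmander 1983, Section 1.3). Let $\tau=\kappa/L$, and choose $a_k=a_1k^{-1/\gamma}$ with $\sum_ka_k=\tau$. Consider the sum of independent uniform variables on the intervals $[-a_k,a_k]$. Its characteristic function is bounded in modulus by
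$$2^{-\#\{k:\,a_k|\omega|\ge2\}}\le2\exp(-b_\gamma|\omega|^\gamma).$$
Let $\varphi$ be the density of the average of $\nu$ independent copies of this sum, and set $\chi=1_{[0,2L]}*\varphi$. Then (1) holds. Also $\chi=1$ on $[\tau,L]$ and $\chi=0$ on $[-L,-\tau]$.

For $|x|\le L$, (A3) gives $G(x-c)\ge\kappa$ and $G(x-d)\le-\kappa$. Therefore
$$\frac{d}{dx}\int_c^d\chi\{f(t)G(x-y)\}\,dy=\chi\{f(t)G(x-c)\}-\chi\{f(t)G(x-d)\}=1.\qquad\square$$

Thus $X^*$ takes values in $[0,d-c]$ and has the same covariance and scores as $X$. By (1), its first two moments are integrals of expected exponentials of $u_y$. We now estimate these exponentials.

### 2.3 Product estimator for the covariance function

Draw independent Poisson numbers $N_i$ with mean $m/4$, and use the first $\min(N_i,m)$ measurements of subject $i$. Chernoff's bound gives
$$P(N_i>m)\le e^{-m/3}.\tag{2}$$
We first analyse the version in which all $N_i$ measurements are available, and then account for (2).

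Fix integers $B\ge1$ and $J\ge0$. Let $\mathcal D_j$ partition $I$ into $B2^j$ equal intervals. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\alpha$ on $\mathcal D_j$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Rescaling and Taylor's formula show that these operators and their kernels satisfy
$$|\Delta_j(t,x)|\le KB2^j,\qquad\int|\Delta_j(t,x)|\,dx\le K,\qquad\|\Delta_ju_y\|_\infty\le K(B2^j)^{-\alpha}\ \ (j\ge1),\tag{3}$$
and that $u_y=\sum_j\Delta_ju_y$ uniformly.

Fix $s,t\in I$, levels $y,y'\in[c,d]$ and frequencies $\omega,\omega'$. Write $\Omega=1+|\omega|+|\omega'|$. For a measurement $o=(x,Y)$, define
$$T_j(o)=\omega\Delta_j(s,x)Z_y+\omega'\Delta_j(t,x)Z_{y'}.$$
For a subject with measurements $o_1,\dots,o_N$, define
$$P(z)=\prod_{k=1}^{N}\Big\{1+\frac{4\mathrm i}{m}\sum_{j=0}^Jz^jT_j(o_k)\Big\},\qquad Q=\sum_{q=0}^J[z^q]P(z),$$
where $[z^q]$ extracts a coefficient. In words, $Q$ keeps those terms of the product whose resolution levels add up to at most $J$.

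**Lemma 2.** *Assume (A1)–(A3). Put $h=(B2^J)^{-1}$, $\theta=K_0\Omega B^{-\alpha}$ and $\zeta=K_0\Omega^2B/m$, where $K_0$ is a sufficiently large constant. Let*
$$\mathrm{bias}(s,t)=E(Q\mid X)-\exp\{\mathrm i\omega u_y(s)+\mathrm i\omega'u_{y'}(t)\}.$$
*Then*

*(a) $|\mathrm{bias}(s,t)|\le K\Omega h^\alpha\exp\{K\theta+K\sqrt{J\theta}\}$;*

*(b) $\mathrm{var}(Q\mid X)\le K\Omega^2(mh)^{-1}\exp\{K\theta+K\zeta+K\sqrt{J\zeta}\}$;*

*(c) $\|\mathrm{bias}\|\le K\Omega h^\alpha\exp\{K\theta+K\theta\sqrt J\}$, where the norm is that of $L^2(I^2)$.*

**Proof.** We condition on $X$. Put
$$U_j=ET_j=\omega\Delta_ju_y(s)+\omega'\Delta_ju_{y'}(t),\qquad V_{jk}=(4/m)\,E\,T_jT_k.$$
These numbers are real, and (3) gives
$$|U_j|\le\theta2^{-\alpha j}\quad(j\ge1),\qquad|V_{jk}|\le\zeta2^{\min(j,k)}.\tag{4}$$
Let $U(z)=\sum_{j\ge0}U_jz^j$ and $V(z,z')=\sum_{j,k\ge0}V_{jk}z^jz'^k$.

For bounded $F$ we have $E\prod_{k\le N}F(o_k)=\exp\{(m/4)(EF-1)\}$. Hence, for all coefficients of order at most $J$ in each variable,
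$$EP(z)=e^{\mathrm iU(z)},\qquad EP(z)\bar P(z')=e^{\mathrm iU(z)-\mathrm iU(z')+V(z,z')}.\tag{5}$$
Here $\bar P$ has the conjugate coefficients of $P$.

Write $F\ll H$ if each coefficient of $F$ is bounded in modulus by that of $H$. Let $M(z)=z/(1-z)$ and $0<\eta\le\eta_0=\min(1,\alpha)/2$. For $x>0$ we have $e^{xM}-1\ll xMe^{xM}$. The coefficients of $M$ are at most one, and $M(e^{-\eta})\le1/\eta$. It follows that
$$[z^q](e^{xM}-1)\le xe^{\eta q+x/\eta}.$$
Moreover,
$$\inf_{0<\eta\le\eta_0}(\eta J+x/\eta)\le2\sqrt{Jx}+Kx.\tag{6}$$
Summing a geometric series gives, for every $\beta\ge\alpha$,
$$\sum_{q\ge J}2^{-\beta q}[z^q](e^{xM}-1)\le Kx2^{-\beta J}\exp\{Kx+2\sqrt{Jx}\}.\tag{7}$$

*(a)* The function $e^{\mathrm iU(z)}$ is analytic for $|z|<2^\alpha$, and its value at $z=1$ is the target. By (5),
$$\mathrm{bias}=-\sum_{q>J}[z^q]e^{\mathrm iU(z)}.$$
By (4), $e^{\mathrm iU(2^\alpha z)}\ll e^{\theta M(z)}$. Now apply (7).

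*(b)* Let $\Xi(z,z')=\sum_{j,k\ge0}2^{\min(j,k)}z^jz'^k$. By (5), the variance of $[z^q]P$ is the coefficient of $z^qz'^q$ in
$$e^{\mathrm iU(z)-\mathrm iU(z')}(e^V-1)\ll\zeta\,\Xi H,\qquad H=\exp\{\zeta\Xi+\theta M(2^{-\alpha}z)+\theta M(2^{-\alpha}z')\}.$$
Take $x>0$ with $2x^2=e^{-\eta}$. Then $2^{\min(j,k)}\le x^{-j-k}$ and $\Xi(x,x)\le K/\eta$. Hence
$$\mathrm{var}([z^q]P)\le\zeta x^{-2q}H(x,x)\le\zeta2^q\exp\{\eta q+K\theta+K\zeta/\eta\}.$$
Sum the standard deviations over $q\le J$ and use (6).

*(c)* For $\theta\ge1$ this follows from (a), so let $\theta\le1$. Regard $(s,t)$ as uniform on $I^2$, and let $\mathcal F_k$ be generated by $\mathcal D_k\times\mathcal D_k$.

For $j\ge1$ we have $E(U_j\mid\mathcal F_{j-1})=0$. On each cell of $\mathcal F_j$, the function $2^{\alpha j}U_j$ is a polynomial of bounded degree and is bounded by $\theta$. By Markov's polynomial inequality, its oscillation on a cell of $\mathcal F_k$, $k\ge j$, is at most $K\theta2^{j-k}$. Its martingale expansion therefore satisfies
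$$2^{\alpha j}U_j=\sum_{k\ge j}d_{jk},\qquad|d_{jk}|\le K\theta2^{j-k},$$
where $d_{jk}$ is $\mathcal F_k$-measurable with mean zero given $\mathcal F_{k-1}$. Put
$$D_k(z)=\mathrm i\sum_{j=1}^kd_{jk}(e^{-\eta}z)^j\ \ll\ D_k^+(z)=K\theta\sum_{j=1}^k2^{j-k}(e^{-\eta}z)^j.$$
The numbers $\delta_k=D_k^+(1)$ satisfy $\delta_k\le K\theta e^{-\eta k}$. Thus $S_k=\sum_{j\le k}\delta_j^2\le K\theta^2/\eta$.

Let $F_k=\exp(D_1+\dots+D_k)-1$ and $e_k=\sup_q\|[z^q]F_k\|$, with $e_0=0$. We have
$$F_k-F_{k-1}=F_{k-1}D_k+F_{k-1}(e^{D_k}-1-D_k)+(e^{D_k}-1).$$
Each coefficient of the first term is a martingale difference with norm at most $\delta_ke_{k-1}$. Each coefficient of the second has norm at most $K\delta_k^2e_{k-1}$.

For the third term, consider $[z^q]\sum_k(D_k^+)^r$ with $r\ge1$. A summand with $j_1+\dots+j_r=q$ is determined by the differences $k-j_1,\dots,k-j_r$, because these and $q$ determine $k$. Summing over the differences bounds the coefficient by $(2K\theta)^r$. Hence the third terms together contribute at most $K\theta$ to any coefficient.

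We obtain, for a constant $K_1$,
$$e_k\le K_1\theta+\Big(\sum_{j\le k}\delta_j^2e_{j-1}^2\Big)^{1/2}+K_1\sum_{j\le k}\delta_j^2e_{j-1}.$$
For $x>0$ we have $\sum_{j\le k}\delta_j^2\exp(xS_{j-1})\le x^{-1}\exp(xS_k)$. Choose $K_2$ with $(2K_2)^{-1/2}+K_1/K_2\le1/2$. Induction then gives $e_k\le2K_1\theta\exp(K_2S_k)$.

Each coefficient of $F_k$ converges uniformly as $k\to\infty$, and the limit series is $\exp\{\mathrm iU(2^\alpha e^{-\eta}z)-\mathrm iU_0\}-1$. So for $q\ge1$,
$$\|[z^q]e^{\mathrm iU(z)}\|\le K\theta2^{-\alpha q}\exp\{\eta q+K\theta^2/\eta\}.$$
Sum over $q>J$ and use (6). $\square$

We can now define the estimator. Let $B$ and $J$ depend on $\Omega$, and retain only the frequencies for which $\Omega$ is below a cutoff. With $Q_i$ computed from subject $i$, put
$$\hat M_2(s,t)=\frac1n\sum_{i=1}^n\mathrm{Re}\iint_{\rm retained}\hat\chi(\omega)\hat\chi(\omega')\int_c^d\!\!\int_c^dQ_i\,dy\,dy'\,d\omega\,d\omega'.$$
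Taking $\omega'=0$ in $Q_i$, put
$$\hat X_i(s)=\mathrm{Re}\int_{\rm retained}\hat\chi(\omega)\int_c^dQ_i\,dy\,d\omega.\tag{8}$$
Let $\hat M_1$ be the average of the $\hat X_i$, clipped to $[0,d-c]$. The estimator $\hat C(s,t)$ is $\hat M_2(s,t)-\hat M_1(s)\hat M_1(t)$, clipped to $[-L^2,L^2]$. It is symmetric. We allow it to be computed from a subset of the data.

**Theorem 1.** *Under (A1)–(A3), each of the following bounds holds for a suitable choice of tuning parameters.*

*(i) If $m\ge6\log n$, then*
$$\sup_{s,t}E\{\hat C(s,t)-C(s,t)\}^2\le K(n^{-1}+r_{n,m}e^{K\Lambda}).$$

*(ii) If $m\ge(\log n)^p$ for a fixed $p>1+1/(2\alpha)$, then*
$$E\|\hat C-C\|^2\le K(n^{-1}+r_{n,m}).$$

*(iii) For every $m$,*
$$\sup_{s,t}E\{\hat C(s,t)-C(s,t)\}^2\le K(e^{-bm}+n^{-b}).$$

**Proof.** The loss is bounded, so we may assume that $n$ is large. In (i) and (ii) we may also assume $m\le n^{1/(2\alpha)}$. Indeed, for larger $m$ we keep $\lfloor n^{1/(2\alpha)}\rfloor$ measurements per subject, and the claimed bounds are then $O(1/n)$. By (2), the event that some $N_i>m$ adds at most $Kne^{-m/3}\le K/n$ to the risk.

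Put $h_*=(nm)^{-1/(2\alpha+1)}$. Then $1/h_*\ge m$ and $h_*^\alpha e^\ell\ge1$. We shall always take $B\le m$, and let $J$ be the least integer with $B2^J\ge1/h_*$. Consequently $J\le K\ell$ and
$$h^\alpha+(nmh)^{-1/2}\le Kh_*^\alpha=Kr_{n,m}^{1/2}.$$

The empirical first and second moments of the $X_i^*$ have mean squared error at most $K/n$. It remains to compare $\hat M_1$ and $\hat M_2$ with these empirical moments, conditionally on the curves. For $\hat M_2$, Minkowski's inequality bounds the root mean squared difference by
$$K\iint|\hat\chi(\omega)\hat\chi(\omega')|\,\mathrm{err}(\Omega)\,d\omega\,d\omega'.\tag{9}$$
For a retained frequency, $\mathrm{err}$ is the bias bound of Lemma 2 plus $n^{-1/2}$ times its standard deviation bound. For a discarded frequency, $\mathrm{err}=1$. The argument for $\hat M_1$ is the same with a single integral. By (1) and the subadditivity of $x^\gamma$,
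$$|\hat\chi(\omega)\hat\chi(\omega')|\le K4^\nu\exp\{-b_\gamma\nu^{1-\gamma}(\Omega^\gamma-1)\}.\tag{10}$$

*(i)* Put $\gamma=(2\alpha+1)/(2\alpha+2)$ and $E_\Omega=\Lambda^{1-\gamma}\Omega^\gamma$. Retain the frequencies with $E_\Omega\le\ell$. They satisfy $\Omega\le m$, because $E_m=\sqrt{m\ell}\ge\ell$. Choose
$$B=\lceil(m/\Omega)^{1/(1+\alpha)}\rceil.$$
Then
$$\theta+\zeta\le K\Omega(\Omega/m)^{\alpha/(1+\alpha)}=KE_\Omega^2/\ell.$$
All exponents in Lemma 2(a) and (b) are therefore at most $KE_\Omega$, and
$$\mathrm{err}(\Omega)\le K\Omega h_*^\alpha\exp(K_1\Lambda^{1-\gamma}\Omega^\gamma)$$
with a constant $K_1\ge1$ that does not depend on $\nu$. This bound also holds for discarded frequencies, since there $E_\Omega>\ell$.

Take $\nu=\lceil K_2(1+\Lambda)\rceil$, with $K_2$ so large that $b_\gamma\nu^{1-\gamma}\ge K_1\Lambda^{1-\gamma}+1$. By (10), expression (9) is at most $Kh_*^\alpha e^{K\Lambda}$.

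*(ii)* Let $\delta=p\alpha/(2\alpha+1)-1/2>0$. Retain $\Omega\le\ell^{1+\delta}$ and choose $B=\lceil m^{1/(2\alpha+1)}\rceil$. Then
$$\theta+\sqrt\zeta\le K\Omega\ell^{-1/2-\delta}.$$
All exponents in Lemma 2(b) and (c) are at most $K\Omega\ell^{-\delta}\le K\Omega^{1/(1+\delta)}$. Discarded frequencies have $\ell\le\Omega^{1/(1+\delta)}$. Hence (9) holds for the integrated error with
$$\mathrm{err}(\Omega)\le K\Omega h_*^\alpha\exp(K\Omega^{1/(1+\delta)}).$$
Take $\nu=1$ and $1/(1+\delta)<\gamma<1$. Then (9) is at most $Kh_*^\alpha$.

*(iii)* Use only $n'=\min(n,\lfloor e^{\delta m}\rfloor)$ subjects, where $\delta\le1/6$ is a small constant. The case $n'<3$ is trivial. Otherwise (i) applies, with $\Lambda\le\delta^\alpha\log n'$. For small enough $\delta$, the risk is at most $K(n')^{-\alpha/(2\alpha+1)}$. $\square$

**Remark 1.** The estimator uses each measurement only after clipping it to $[c,d+1]$. It therefore also handles known lower limits $c_{ij}\le c$, and upper limits that are at least $d+1$.

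### 2.4 Eigenvalues and functional principal components

Let $\hat\lambda_l$ be the $l$th largest positive eigenvalue of $\hat C$, or zero if there is none. If $\hat\lambda_l\ge\rho/2$, let $\hat\psi_l$ be a corresponding unit eigenfunction, defined at every $t$ by
$$\hat\psi_l(t)=\hat\lambda_l^{-1}\int\hat C(t,s)\hat\psi_l(s)\,ds.$$
Otherwise put $\hat\psi_l=1$. The sign of $\psi_l$ is chosen so that $\langle\hat\psi_l,\psi_l\rangle\ge0$.

**Theorem 2.** *Under (A1)–(A4), the bounds of Theorem 1(i) and (iii) hold for $\sup_tE\{\hat\psi_l(t)-\psi_l(t)\}^2$, and the bound of Theorem 1(ii) holds for $E\|\hat\psi_l-\psi_l\|^2$, under the same conditions on $m$. All three bounds hold for $E(\hat\lambda_l-\lambda_l)^2$.*

**Proof.** Let $e=\|\hat C-C\|$. Weyl's inequality gives $|\hat\lambda_l-\lambda_l|\le e$.

If $\hat\lambda_l\ge\rho/2$, then $\|(C-\lambda_l)\hat\psi_l\|\le2e$. By (A4), the part of $\hat\psi_l$ orthogonal to $\psi_l$ has norm at most $2e/\rho$. Thus $\|\hat\psi_l-\psi_l\|\le Ke$. Subtracting the two eigenequations gives
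$$|\hat\psi_l(t)-\psi_l(t)|\le K\{e+\|\hat C(t,\cdot)-C(t,\cdot)\|\}.$$
If $\hat\lambda_l<\rho/2$, then $e\ge\rho/2$, and the same inequality holds because $|\psi_l|\le L^2/\rho$. Now apply Theorem 1. $\square$

### 2.5 Functional principal component scores

Let $\alpha>1/2$ and $n\ge6$. Compute $\hat X_i$ from (8) with $\gamma=1/2$, $\nu=1$, $J=0$ and $B=\lceil m^{1/(2\alpha)}\rceil$, retaining $\Omega^2\le m/B$. For $\|\phi\|=1$, let $S_i(\phi)$ be $\langle\hat X_i,\phi\rangle$ clipped to $[c-d,d-c]$.

Split the subjects into two halves, and let $\mathcal H$ be the half containing subject $i$. Compute $\hat\psi_l$ from the other half. Use tuning (ii) with $p=2$ if $m\ge(\log n)^2$, and tuning (iii) otherwise. Define
$$\hat\xi_{il}=S_i(\hat\psi_l)-\frac1{|\mathcal H|}\sum_{k\in\mathcal H}S_k(\hat\psi_l).$$

**Theorem 3.** *Under (A1)–(A4), with $\alpha>1/2$, $n\ge6$ and the sign convention above,*
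$$E(\hat\xi_{il}-\xi_{il})^2\le K(m^{-1}+n^{-1})\qquad\text{for every }m.$$

**Proof.** For retained frequencies, $\theta$ and $\zeta$ are bounded. The discarded frequencies contribute at most $Km^{-1/2}$ by (1), since $m/B$ grows as a power of $m$. By Lemma 2, given $X_i$, the variable $\hat X_i(s)$ estimates $X_i^*(s)$ with bias at most $Km^{-1/2}$ and variance at most $KB/m$.

Under Poisson sampling, the restrictions of $\hat X_i$ to different cells of $\mathcal D_0$ are conditionally independent. Hence
$$\mathrm{var}(\langle\hat X_i,\phi\rangle\mid X_i)\le\frac{KB}m\sum_{A\in\mathcal D_0}\Big(\int_A|\phi|\Big)^2\le\frac Km.$$
Together with (2), this gives $E\{S_i(\phi)-\langle X_i^*,\phi\rangle\}^2\le K/m$.

Centring removes the non-random function $X_i^*-X_i$. Conditioning on $\hat\psi_l$, we obtain
$$E(\hat\xi_{il}-\xi_{il})^2\le K(m^{-1}+n^{-1}+E\|\hat\psi_l-\psi_l\|^2).$$
Now apply Theorem 2. If $m\ge(\log n)^2$, use $r_{n,m}\le(nm)^{-1/2}\le m^{-1}+n^{-1}$. Otherwise use $e^{-bm}+n^{-b}\le K/m$. $\square$

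## 3 Optimality study

Let the target $\mathcal T$ be $C$ or $\psi_1$. Define the minimax risks
$$R_{\rm pt}=\inf_{\hat{\mathcal T}}\sup\,\sup_xE\{\hat{\mathcal T}(x)-\mathcal T(x)\}^2,\qquad R_{\rm int}=\inf_{\hat{\mathcal T}}\sup E\|\hat{\mathcal T}-\mathcal T\|^2.$$
The unlabelled supremum is over all distributions satisfying (A1)–(A3), and also (A4) when $\mathcal T=\psi_1$. Estimators may be randomised. We assume:

- **(A5)** $c>-L$, the Laplace density $e^{-|x|}/2$ satisfies (A3), and $\rho\le\rho_0$, where $\rho_0=\rho_0(c,L)>0$ is defined in Section 3.1.

**Theorem 4.** *Under (A5), the following bounds hold for both targets, even if the error law and the design density are known to be Laplace and uniform.*

*(i) $R_{\rm pt}\ge R_{\rm int}\ge b(n^{-1}+r_{n,m}+e^{-Km})$.*

*(ii) If $m\ge\log n$, then $R_{\rm pt}\ge b\,r_{n,m}\,e^{b\Lambda}$.*

*(iii) If $\alpha$ is not an integer, then $R_{\rm int}\ge b\,r_{n,m}\,m^{-2\alpha/(2\alpha+1)}\log n$.*

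The proof occupies Sections 3.1–3.3. We use the Bretagnolle–Huber inequality: if two laws have Kullback–Leibler (KL) divergence at most $K$, then the two error probabilities of any test sum to at least $e^{-K}/2$ (Tsybakov 2009, Lemma 2.6).

### 3.1 A family of models below the detection limit

Take uniform times and Laplace errors. Choose $x_0$ and $x_1>0$ with
$$[x_0-2x_1,\ x_0+2x_1]\subset(-L,\min(c,L)),$$
and put $\rho_0=x_1^2/2$.

A model is specified by two laws $(\pi_+,\pi_-)$ on functions $v$ that vanish outside $[0,1/2]$ and satisfy $\|v\|_\alpha\le a_0$, where $a_0$ is a small constant. Draw a fair sign $S$ and toss a fair coin. On heads put $v=0$, and on tails draw $v$ from $\pi_S$. Set
$$X=x_0+x_1S-W,\qquad W=-\log(1-v).$$
For small $a_0$, (A1) holds and $X<c$. The covariance is
$$C(s,t)=x_1^2-x_1\{D(s)+D(t)\}+\mathrm{cov}\{W(s),W(t)\},\qquad D=\tfrac14\int W\,d(\pi_+-\pi_-).\tag{11}$$
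Thus $C=x_1^2+O(a_0)$ uniformly. It follows that $\lambda_1=x_1^2+O(a_0)$ and $\lambda_2=O(a_0)$, so (A4) holds. The eigenequation gives $\psi_1=1+O(a_0)$ uniformly. Replacing $\hat\psi_1$ by $|\hat\psi_1|$ shows that we may fix the positive sign of $\psi_1$ in lower bounds.

For two such models, distinguished by a prime, let $\Gamma$ be the difference of their covariance functions of $W$. Put $|\Gamma|=\sup_t\int|\Gamma(t,s)|\,ds$. Also define
$$\mathcal E(\pi,\pi')=\sum_{k=1}^m\binom mk\Big\|\int v^{\otimes k}\,d(\pi-\pi')\Big\|^2.$$

**Lemma 3.** *For sufficiently small $a_0$, the following statements hold.*

*(a) The KL divergence between the data laws of two models is at most $n\max_S\mathcal E(\pi_S,\pi_S')$.*

*(b) Suppose the models $(\pi_+,\pi_-)$ and $(\pi_-,\pi_+)$ have divergence at most $K$. Then $R_{\rm pt}\ge b\|D\|_\infty^2$ and $R_{\rm int}\ge b\|D\|^2$.*

*(c) Suppose models are indexed by sign vectors $\sigma=(\sigma_A)$, and changing one sign gives divergence at most $K$. Suppose that $|\Gamma|\le\varepsilon$ for every pair of models, and that for fixed functions $D_*$ and $\varphi_A$,*
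$$\Big\|D_\sigma-D_*-\sum_A\sigma_A\varphi_A\Big\|\le\varepsilon,\qquad\Big\|\sum_Ax_A\varphi_A\Big\|^2\ge\frac12\sum_Ax_A^2\|\varphi_A\|^2$$
*for all $\sigma$ and all real $x_A$. Then $R_{\rm int}\ge b\sum_A\|\varphi_A\|^2-K\varepsilon^2$.*

**Proof.** *(a)* Revealing $S$ can only increase the divergence. For $y\ge0$,
$$P(Y>c+y\mid S,v,t)=p_S\{1-v(t)\}e^{-y},\qquad p_S=\tfrac12e^{x_0+x_1S-c}\le\tfrac12.$$
Given $S$, the likelihood ratio of one subject against $v=0$ is therefore
$$\mathcal L_v=\prod_{j=1}^m\Big\{1-v(t_j)\frac{1(Y_j>c)-p_S}{1-p_S}\Big\}.$$
Under $v=0$ we have $E\mathcal L_v\mathcal L_{v'}=(1+q\langle v,v'\rangle)^m$, where $q=p_S/(1-p_S)\le1$. The mixture density $\frac12+\frac12\int\mathcal L_v\,d\pi_S$ is at least $1/2$. Expanding the $m$th power bounds the $\chi^2$ divergence for one subject by $\mathcal E(\pi_S,\pi'_S)/2$. The KL divergence is no larger, and it adds over subjects.

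For (b) and (c), we first show that, in either the $L^2$ or the supremum norm $\|\cdot\|_*$,
$$\|D'-D\|_*\le K(\|\mathcal T'-\mathcal T\|_*+|\Gamma|).\tag{12}$$
The function $\delta=D'-D$ vanishes on $[1/2,1]$. Its distance from the constants is thus at least $\|\delta\|_*/2$. For $\mathcal T=C$, integrating (11) over $s$ gives (12).

For $\mathcal T=\psi_1$, drop the index $1$ and use the identity
$$(C'-C)\psi=(\lambda'-\lambda)\psi+(\lambda'-C')(\psi'-\psi).$$
By (11), it can be written as
$$x_1\Big(\int\psi\Big)\delta=\text{constant}+\Gamma\psi-(\lambda'-\lambda)(\psi-1)-(\lambda'-C')(\psi'-\psi).$$
Here $|\lambda'-\lambda|\le2x_1\|\delta\|+|\Gamma|$ and $\|\psi-1\|_\infty\le Ka_0$. The resulting term $Ka_0\|\delta\|_*$ can be absorbed on the left, which proves (12).

*(b)* Swapping the two laws gives $D'=-D$ and $\Gamma=0$. Combine (12) with the testing inequality.

*(c)* This is Assouad's argument. Let $\hat\sigma$ minimise $\|\hat{\mathcal T}-\mathcal T_\sigma\|$. By (12),
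$$\sum_A1(\hat\sigma_A\ne\sigma_A)\|\varphi_A\|^2\le K(\|\hat{\mathcal T}-\mathcal T_\sigma\|^2+\varepsilon^2).$$
Under a uniform prior on $\sigma$, each sign is wrong with probability at least $b$. $\square$

Fix a $C^\infty$ function $g$ that vanishes outside $[-1,1]$, equals one on $[-1/2,1/2]$, and has integral zero. For an interval $A$, let $g_A$ be $g$ transported affinely from $[-1,1]$ to $A$. Below, $a>0$ is a sufficiently small constant.

We use a standard bound to check that $\|v\|_\alpha\le a_0$. Suppose $h_j\le1$ decreases geometrically and $\|F_j^{(k)}\|_\infty\le Kh_j^{\alpha-k}$ for $k\le\lceil\alpha\rceil$. For non-integer $\alpha$ we then have $\|\sum_jF_j\|_\alpha\le K$, as is seen by splitting the sum at $h_j=|s-t|$. For integer $\alpha$ the same bound holds if the supports of the $F_j^{(\alpha)}$ have disjoint interiors.

**Proof of Theorem 4(i).** Clearly $R_{\rm pt}\ge R_{\rm int}$. We treat the three terms in turn.

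First, let $\pi_\pm$ give mass $\frac12\pm\frac1{4\sqrt n}$ to $ag_{[0,1/2]}$ and the remaining mass to zero. The swapped models have bounded divergence even if every $(S,v)$ is revealed. Since $\|D\|\ge bn^{-1/2}$, Lemma 3(b) gives the term $n^{-1}$.

Second, partition $[0,1/2]$ into intervals $A$ of length $h\asymp(nm)^{-1/(2\alpha+1)}$. Let $\pi_-$ be the point mass at zero, and $\pi_+$ the point mass at $ah^\alpha\sum_A\sigma_Ag_A$. If $S$ and the coin are revealed, changing one sign gives divergence at most $Knmh^{2\alpha+1}\le K$. Lemma 3(c) applies with $\varphi_A=ah^\alpha g_A/4$ and $\varepsilon=Ka^2h^{2\alpha}$. This gives the term $r_{n,m}$.

Third, put $k=m+1$ and $v=axg_{[0,1/2]}$. Choose two laws of $x$ whose difference has mass $2^{1-k}(-1)^{k-j}\binom kj$ at $j/k$, for $0\le j\le k$. Their first $m$ moments agree, so $\mathcal E(\pi_+,\pi_-)=0$. The $k$th derivative of $-\log(1-ax)$ is at least $(k-1)!\,a^k$ on $[0,1]$. By the mean value theorem for finite differences, on $[1/8,3/8]$ we have
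$$4D\ge2^{1-k}k^{-k}(k-1)!\,a^k\ge e^{-Km}.$$
Lemma 3(b) gives the last term. $\square$

**Remark 2.** The last two models give exactly the same law to the data. Under (A5), the covariance and the leading eigenfunction are therefore not identifiable for any fixed $m$.

### 3.2 Lower bound for pointwise error

**Proof of Theorem 4(ii).** By part (i), we may assume that $n$ is large and $\ell\le m\le\ell^{1+1/\alpha}$. Put $B=K_*m/\ell$, where $K_*\ge2$ will be chosen large. Until that choice is made, constants other than the threshold for $n$ do not depend on $K_*$.

For $j\ge1$, let $h_j=2^{-j}/B$ and $g_j(t)=g((t-1/4)/h_j)$. Each $g_j$ has integral zero and is supported where all earlier ones equal one. Hence the $g_j$ are orthogonal, and the supports of their derivatives have disjoint interiors. Define
$$v_\phi=2a\sum_{j\ge1}\cos(j\phi)\,h_j^\alpha g_j,$$
so that $\|v_\phi\|_\alpha\le Ka$. For an integer $J\ge1$, let $\pi_\pm$ be the law of $v_\phi$ when $\phi$ has density $(1\pm\cos J\phi)/(2\pi)$ on $[0,2\pi]$.

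*Separation.* Put $\delta=aB^{-\alpha}$. Then
$$v_\phi(1/4)=\delta\sum_{j\ge1}2^{-\alpha j}(e^{\mathrm ij\phi}+e^{-\mathrm ij\phi}).$$
By (11), $2D(1/4)$ is the $J$th Fourier coefficient of $\sum_{k\ge1}v_\phi(1/4)^k/k$. All contributions to this coefficient are nonnegative. Keeping only products of positive frequencies gives
$$2D(1/4)\ge2^{-\alpha J}\sum_{k=1}^J\frac{\delta^k}k\binom{J-1}{k-1}=2^{-\alpha J}\,\frac\delta J\sum_{j=0}^{J-1}(1+\delta)^j.$$
The inequality of arithmetic and geometric means now yields
$$D(1/4)\ge\tfrac12ah_J^\alpha(1+\delta)^{(J-1)/2}\ge b\,h_J^\alpha e^{\delta J/4}.\tag{13}$$

*Divergence.* The integral of $\prod_{i\le k}\cos(j_i\phi)$ against $\pi^{-1}\cos(J\phi)\,d\phi$ vanishes when $j_1+\dots+j_k<J$. Otherwise its modulus is at most two. Put $\zeta=4\|g\|^2\delta^2m/B$. Orthogonality, the bound $\binom mk\le m^k/k!$ and (7) give
$$\mathcal E(\pi_+,\pi_-)\le4\sum_{q\ge J}2^{-(2\alpha+1)q}[z^q](e^{\zeta M}-1)\le Kmh_J^{2\alpha+1}\exp\{K\zeta+2\sqrt{J\zeta}\}.\tag{14}$$

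*Choice of parameters.* Let $J$ be the least integer such that
$$nmh_J^{2\alpha+1}\le\exp(-\delta\ell K_*^{-1/4}).$$
Both $m$ and $B$ are at most polylogarithmic in $n$, and $\delta\le1$. Hence $b_1\ell\le J\le K\ell$ for large $n$, with $b_1>0$.

Since $\zeta=4\|g\|^2\delta^2\ell/K_*$, the exponent in (14) is at most $K\delta\ell K_*^{-1/2}$. For large $K_*$, it follows that $n\mathcal E(\pi_+,\pi_-)\le K$. By (13) and the minimality of $J$,
$$D(1/4)^2\ge b\,r_{n,m}\exp\{\delta\ell(b_1/2-K_*^{-1/4})\}.$$
Fix $K_*$ so large that also $K_*^{-1/4}\le b_1/4$. As $\delta\ell=aK_*^{-\alpha}\Lambda$, Lemma 3(a) and (b) complete the proof. $\square$

### 3.3 Lower bound for integrated error

**Proof of Theorem 4(iii).** By part (i), we may assume that $n$ is large and $m\le\ell^{1+1/(2\alpha)}$. Let $\beta$ be a large fixed multiple of four. At level $j$, partition $[0,1/2]$ into intervals of length $h_j=\beta^{-j}/2$.

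Let $F_j$ be any linear combination of the $g_A$ at level $j$. For $k>j$, the function $F_k$ has mean zero on each interval of level $k$. Poincaré's inequality gives
$$|\langle F_j,F_k\rangle|\le h_k\|F_j'\|\|F_k\|\le K\beta^{j-k}\|F_j\|\|F_k\|,$$
with $K$ depending only on $g$. For large $\beta$, the $g_A$ of all levels therefore satisfy the quadratic inequality in Lemma 3(c).

*Construction.* Put $H=\beta^{-J}/4$, with $J$ the least integer such that $nm^2H^{2\alpha+1}\le1$. Then $J\asymp\ell$ and $h_jh_{J-j}=H$.

Call an interval $A$ coarse if its level $j$ satisfies $J/4\le j<J/2$. Let $\mathcal C(A)$ consist of the intervals of level $J-j$ in the middle half of $A$, where $g_A=1$. Give each of these intervals a sign $\sigma_{A'}$, and put
$$F_A^\sigma=ah_j^\alpha g_A+ah_{J-j}^\alpha\sum_{A'\in\mathcal C(A)}\sigma_{A'}g_{A'},\qquad v=\sum_{A\ {\rm coarse}}\eta_AF_A^\sigma,$$
where the $\eta_A$ are independent fair signs. Let $\pi_+$ be the law of $v$, and $\pi_-$ the point mass at zero.

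As $\alpha$ is not an integer, $\|v\|_\alpha\le Ka$. For some $b>0$, the number $\delta=n^{-b}$ bounds both $\sum_A\max_\sigma|F_A^\sigma|$ and the lengths of the coarse intervals.

*Dependence of the covariance on $\sigma$.* Suppose $\Phi$ has second derivatives bounded by $M_\Phi$ on $[-\delta,\delta]^2$. We claim that
$$E_{\pi_+}\Phi(v(s),v(t))\ \text{ varies with }\sigma\text{ by at most }\ KM_\Phi\ell H^\alpha.\tag{15}$$
Only $O(\ell)$ coarse intervals contain $s$ or $t$. For each of them, the expectation is an even function of the vector $(F_A^\sigma(s),F_A^\sigma(t))$. Its gradient is thus at most $KM_\Phi h_j^\alpha$. Changing $\sigma$ moves the vector by at most $Kh_{J-j}^\alpha$. Changing these vectors one at a time proves (15).

Under $\pi_+$ we have $Ev=0$. Also, $Ev^2/2$ equals $a^2H^\alpha\sum_{A'}\sigma_{A'}g_{A'}$ plus a function that does not depend on $\sigma$. Apply (15) to $-\log(1-v)-v-v^2/2$, for which $M_\Phi\le K\delta$. This gives, uniformly,
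$$D_\sigma=D_*+\tfrac14a^2H^\alpha\sum_{A'}\sigma_{A'}g_{A'}+O(\delta\ell H^\alpha).$$

The covariance function of $W$ is
$$\tfrac14\,\mathrm{cov}_{\pi_+}\{W(s),W(t)\}+\tfrac3{16}\,E_{\pi_+}W(s)\,E_{\pi_+}W(t).$$
The first term vanishes for $|s-t|>\delta$, and by (15) it varies with $\sigma$ by at most $K\ell H^\alpha$. The second varies by at most $K\delta\ell H^\alpha$. Hence $|\Gamma|\le K\delta\ell H^\alpha$ for every pair of models.

*Divergence.* Changing one sign replaces a single $F=F_A^\sigma$ by some $\tilde F$, where
$$\|F\|^2+\|\tilde F\|^2\le Kh_j^{2\alpha+1},\qquad\|F-\tilde F\|^2\le Kh_{J-j}^{2\alpha+1}.$$
For $k\ge2$, the tensor $Ev^{\otimes k}$ is an even function of $F$. On the convex hull of $0$, $F$ and $\tilde F$, its second derivative has norm at most $k^2\delta^{k-2}$. It therefore changes by at most $Kk^2\delta^{k-2}H^{\alpha+1/2}$. For $k=1$ it does not change. Since $m\delta^2\le1$ for large $n$,
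$$n\mathcal E\le KnH^{2\alpha+1}\sum_{k\ge2}\frac{m^k}{k!}k^4\delta^{2k-4}\le Knm^2H^{2\alpha+1}\le K.$$

Finally, $\sum_{A'}\|g_{A'}\|^2\asymp\ell$, because each fine level contributes a constant. Lemma 3(a) and (c) give
$$R_{\rm int}\ge b\ell H^{2\alpha}-K\delta^2\ell^2H^{2\alpha}\ge b\,\ell\,(nm^2)^{-2\alpha/(2\alpha+1)}.\qquad\square$$

### 3.4 The sampling thresholds

**Theorem 5.** *Assume (A5), and let $n\to\infty$ with $m=m_n$. For both the covariance function and the leading eigenfunction:*

1. *Each of $R_{\rm pt}$ and $R_{\rm int}$ tends to zero if and only if $m\to\infty$.*
2. *Each is $O(n^{-\delta})$ for some $\delta>0$ if and only if $\liminf m/\log n>0$.*
3. *$R_{\rm pt}=(n^{-1}+r_{n,m})\,n^{o(1)}$ if and only if $m/\log n\to\infty$.*
4. *$R_{\rm pt}\asymp n^{-1}+r_{n,m}$ if and only if $\liminf m/(\log n)^{1+1/\alpha}>0$.*
5. *$R_{\rm int}\asymp n^{-1}+r_{n,m}$ if $m\ge(\log n)^p$ for some fixed $p>1+1/(2\alpha)$. For non-integer $\alpha$, this fails if $m=o\{(\log n)^{1+1/(2\alpha)}\}$.*

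**Proof.** The upper bounds are Theorems 1 and 2. The lower bounds are Theorem 4, together with the fact that $n^{-1}=o(r_{n,m})$ when $m$ is at most polylogarithmic in $n$.

It remains to exclude $m<\log n$ in statements 3 and 4. The minimax risk does not increase with $m$. Applying Theorem 4(ii) with $\lceil\log n\rceil$ measurements therefore gives $R_{\rm pt}\ge b\,r_{n,m}n^{b}$ in that range. $\square$

## 4 Discussion

For curves in a Hölder ball and errors satisfying (A3), FPCA under a DL needs no model for the curves or the errors. A polylogarithmic number of measurements per subject restores the classical rate. Under (A5), we determined the exact order of this number for pointwise error. For integrated error and non-integer $\alpha$, we determined the critical power of $\log n$.

The upper and lower bounds reflect the same mechanism. Below the limit, a curve may be visible only through its probability of detection, and the curve is a nonlinear function of that probability. Products of different resolution levels then enter the covariance. Their contributions can all have the same sign at one time point, while they partly cancel on average over time. This is why the two thresholds differ.

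The results have several limitations. Assumption (A1) excludes unbounded processes, including Gaussian ones. The tuning uses the constants in the assumptions, and the bounds deteriorate as $\kappa$ decreases. The lower bounds concern the worst error law, so particular error laws may need fewer measurements. We have not matched the constants multiplying $\Lambda$, and we make no optimality claim for the eigenvalues. The estimators have not been studied numerically. Data-driven tuning and the integrated threshold for integer $\alpha$ remain open.

## References

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 333–382.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

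Chen, S., Dahl, G. B. and Khan, S. (2005). Nonparametric identification and estimation of a censored location-scale regression model. *J. Amer. Statist. Assoc.* 100, 212–221.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Dey, D., Ghosal, R., Merikangas, K. and Zipunnikov, V. (2023). Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34, 1493–1517.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

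Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica* 70, 765–779.

Liu, H. and Houwing-Duistermaat, J. (2022). Fast estimators for the mean function for functional data with detection limits. *Stat* 11.

Liu, H. and Houwing-Duistermaat, J. (2023). On estimation of covariance function for functional data with detection limits. *J. Nonparametr. Stat.*

Liu, H. and Houwing-Duistermaat, J. (2025). Functional principal component analysis for functional data with detection limits. arXiv:2510.16992.

Murphy, C., Laber, E., Merwin, R., Reich, B. and Koerner, J. (2024). Functional principal component analysis for sparse censored data. arXiv:2407.05543.

Powell, J. L. (1986). Censored regression quantiles. *J. Econometrics* 32, 143–155.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

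Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240–243.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.
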